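\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}
\title{\Large\bf Critical orders for fractional differential hemivariational inequalities with infinitely many projection impulses and an application}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Weng, Chen, Huang and O'Regan proved existence, uniqueness and convergence results for fractional differential hemivariational inequalities of order $\kappa\in(0,1)$ with finitely many impulses. We determine how far these results extend when the state space is a separable Hilbert space and the impulses, acting on an arbitrary closed set of times, project the state onto a fixed convex set $K$. The data satisfy their Lipschitz, growth and monotonicity assumptions. For each bounded $K$ of class $C^{1,1}$ in dimension at least two, unique solvability for all data and impulse sets holds if and only if $\kappa\ge1/2$. For the class of planar $C^{1,\alpha}$ sets the critical order is $1/(1+\alpha)$. In $\R^3$, for each $\alpha<1$, there is a $C^{1,\alpha}$ set for which uniqueness fails at every order $\kappa<1$. The counterexamples are explicit and need only one sequence of impulses. The same thresholds decide whether the convergence result is uniform over finite impulse sets. We apply the results to a contact problem with a limiter on the surface traction.

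\medskip
\noindent{\bf Keywords}: Fractional impulsive equation; Hemivariational inequality; Nonuniqueness; Skorokhod problem; Frictional contact.

\medskip
\noindent\textbf{2020 AMS Subject Classification:} 34A08; 34A12; 34A37; 49J40; 74M15.

\section{Introduction}

Let $Z_1$ be a real separable Hilbert space, let $Y,Z_2$ be reflexive separable Banach spaces, and fix $Q=[0,T]$ and $0<\kappa<1$. We are given
$$f:Q\times Z_1\times Z_2\to Z_1,\quad A:Q\times Z_2\to Z_2^*,\quad N:Z_2\to Y,\quad J:Q\times Y\to\R,\quad g:Q\times Z_1\to Z_2^*,$$
a closed convex set $K\subset Z_1$ with metric projection $P_K$, a point $z_0\in K$, and a closed set $S\subset Q$ containing $0$. Our subject is the following fractional impulsive differential hemivariational inequality (FIDHVI): find $z:Q\to Z_1$ and $y:Q\to Z_2$ such that
$$
\begin{cases}
{}^CD_0^\kappa z(t)=f(t,z(t),y(t)),\quad t\in Q\setminus S,\\
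z(\tau^+)=P_Kz(\tau^-),\quad \tau\in S\setminus\{0\},\\
z(0)=z_0,\\
\langle A(t,y(t)),w\rangle+J^\circ(t,Ny(t);Nw)\ge\langle g(t,z(t)),w\rangle,\quad\forall(t,w)\in Q\times Z_2.
\end{cases}
$$
The first three lines are shorthand for the integral formulation in Problem \ref{p1}. Three choices of $S$ deserve mention.
\begin{itemize}
\item[(i)] If $S$ is finite, we obtain the problem of Weng, Chen, Huang and O'Regan \cite{WCHO}, with the nonexpansive impulsive functions $\Theta_j=P_K-I$.
\item[(ii)] If $S$ consists of $0$ and a sequence decreasing to $0$, the problem is of the type in \cite{WCHO} away from the initial time.
\item[(iii)] If $S=Q$, the state is confined to $K$ by normal reflection.
\end{itemize}

Differential variational inequalities were studied systematically by Pang and Stewart \cite{PS}, and fractional hemivariational versions by Zeng, Liu and Mig\'orski \cite{ZLM}. Impulses were added in \cite{WCHO}, where $z$ models a surface traction that changes abruptly. Theorem 3.1 there asserts unique solvability, and Theorem 4.1 gives convergence under perturbations of $J$. Both concern a fixed number $m$ of impulses, and the Gronwall inequality behind the second yields a constant that is exponential in $m$. A device that returns the traction to an admissible set may, however, act arbitrarily often. It is therefore natural to ask whether the finiteness of $m$ matters. For $\kappa=1$ it does not, because the normal cone is monotone.

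For $\kappa<1$ the answer depends on the order, the boundary of $K$ and the dimension. Call $(K,\kappa)$ \emph{well posed} if FIDHVI has exactly one solution for every $S$, every $z_0\in K$ and all data satisfying the assumptions (H) of Section 2. These are the assumptions of \cite{WCHO} with two requirements removed. We say that $K$ is \emph{of class $C^{1,\alpha}$}, where $0<\alpha\le1$, if $K\ne Z_1$ has nonempty interior, each $p\in\partial K$ has a unique outer unit normal $\nu(p)$, and
$$|\nu(p)-\nu(p')|\le L_K|p-p'|^\alpha,\quad\forall p,p'\in\partial K.$$

\begin{theorem}\label{main}
Let $0<\kappa<1$ and $0<\alpha\le1$.
\begin{itemize}
\item[(i)] Let $\dim Z_1\ge2$ and let $K$ be bounded and of class $C^{1,1}$. Then $(K,\kappa)$ is well posed if and only if $\kappa\ge1/2$.
\item[(ii)] The pair $(K,\kappa)$ is well posed for all $K\subset\R^2$ of class $C^{1,\alpha}$ if and only if $\kappa\ge1/(1+\alpha)$.
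\item[(iii)] If $\alpha<1$, there is a set $K\subset\R^3$ of class $C^{1,\alpha}$ such that $(K,\kappa)$ is well posed for no $\kappa<1$.
\end{itemize}
In the positive cases, the solution depends on $J$ with a modulus of continuity independent of $S$ (Theorem \ref{conv}). In the negative cases, uniqueness fails for $S=Q$ and for a sequence of impulses, and there is no such modulus even over finite sets $S$ (Theorem \ref{neg}).
\end{theorem}

Thus, for a ball and $\kappa<1/2$, the two theorems of \cite{WCHO} do not survive the passage to countably many impulses. Part (iii) shows that in three dimensions any loss of H\"older exponent in the normal can move the critical order from $1/2$ all the way to $1$.

The closest earlier work concerns reflection. For a prescribed input, case (iii) is the sweeping process of Moreau \cite{Mo}, or the Skorokhod problem; see Tanaka \cite{Ta} and Krej\v c\'i and Lauren\c cot \cite{KL}. Its solution map is Lipschitz in the supremum norm for polyhedra \cite{DI}, and locally Lipschitz in $W^{1,1}$ for smooth sets \cite{BKS}. Neither fact covers a curved set with an input that is only H\"older continuous, such as a fractional integral. For reflected Young equations, Falkowski and S\l omi\'nski \cite{FS} proved uniqueness in cuboids, and Castaing, Marie and Raynaud de Fitte \cite{CMR} proved existence in convex bodies and pointed out the difficulty of uniqueness there. Gassiat \cite{Ga} found a reflected equation in a half-plane, driven by a rough signal, for which the H\"older exponent $1/2$ is critical. His idea of accumulating cycles with a small gain at the initial time underlies our Lemma \ref{exA}. The source of the gain is different here: our equation has no multiplicative rough signal, it is uniquely solvable in a half-plane, and the gain comes from the turning of the normal. Fractional implicit sweeping processes \cite{ZDTV} and scalar Volterra reflection \cite{WC} are different problems. We know of no earlier determination of the critical orders in Theorem \ref{main}.

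Section 2 collects the assumptions and tools. Sections 3 and 4 prove the positive statements, Section 5 constructs the counterexamples, and Section 6 treats the contact problem.

\section{Preliminaries}

We write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $Z_1$, $\|\cdot\|_\infty$ for the supremum norm on $Q$, and $\cN_K$ for the normal cone. The H\"older seminorm on $[s,t]$ is $[\cdot]_{\beta,[s,t]}$, with the interval omitted when it is $Q$. The space $\mathcal IC(Q;X)$ consists here of the right-continuous functions with left limits. The symbols $J^\circ$ and $\partial J$ denote Clarke's derivative and gradient in the second variable. The fractional integral
$$I^\kappa u(t)=\frac1{\Gamma(\kappa)}\int_0^t(t-s)^{\kappa-1}u(s)\,ds$$
satisfies the standard estimates
\begin{equation}\label{hold}
[I^\kappa u]_{\kappa,[0,t]}\le3\sup_{[0,t]}|u|,\qquad [I^\kappa u]_{\kappa-\kappa_0}\le C\|u\|_{L^{1/\kappa_0}}\quad(0<\kappa_0<\kappa).
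\end{equation}

The following assumptions are referred to collectively as (H).
\begin{itemize}
\item[(Hf)] $f$ is continuous in $t$, is $M_1$-Lipschitz in $(z,y)$, and satisfies $|f(t,z,y)|\le\phi(t)$ with $\phi\in L^{1/\kappa_0}(Q)$ for some $0<\kappa_0<\kappa$.
\item[(HA)] $A$ is continuous in $t$, and $A(t,\cdot)$ is bounded, demicontinuous and strongly monotone with constant $m_A$.
\item[(HN)] $N$ is linear and compact.
\item[(HJ)] $J$ is continuous in $t$ and locally Lipschitz in its second variable. For $\zeta_i\in\partial J(t,w_i)$ one has $\|\zeta_i\|\le m_J(1+\|w_i\|)$ and $\langle\zeta_1-\zeta_2,w_1-w_2\rangle\ge-c_J\|w_1-w_2\|^2$.
\item[(Hg)] $g$ is continuous in $t$ and $m_g$-Lipschitz in $z$.
\item[(HO)] $\mu:=m_A-c_J\|N\|^2>0$.
\end{itemize}
In \cite{WCHO} it is assumed in addition that
\begin{equation}\label{extra}
N\text{ is surjective}\qquad\text{and}\qquad T^\kappa M_1m_g<\mu\,\Gamma(1+\kappa).
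\end{equation}
Our positive results do not use \eqref{extra}, and the data of Theorem \ref{neg} satisfy it.

\begin{definition}
Let $x\in C(Q;Z_1)$ with $x(0)\in K$. We write $z=\cR_Sx$ if $z(t)\in K$ for all $t\in S$ and
$$z=x-k,\qquad k(t)=\int_{(0,t]}n\,d\ell,$$
where $\ell$ is a finite measure concentrated on $S\setminus\{0\}$ and $n(t)$ is a unit vector in $\cN_K(z(t))$ for $\ell$-a.e.\ $t$.
\end{definition}

\begin{problem}\label{p1}
Find $(z,y)\in\mathcal IC(Q;Z_1)\times\mathcal IC(Q;Z_2)$ such that
\begin{align}
&z=\cR_S\big(z_0+I^\kappa f(\cdot,z,y)\big),\label{eqz}\\
&A(t,y(t))+N^*\partial J(t,Ny(t))\ni g(t,z(t)),\quad\forall t\in Q.\label{eqy}
\end{align}
\end{problem}

For finite $S$, equation \eqref{eqz} reads
$$z(t)=z_0+\sum_{\tau\in S\cap(0,t]}(P_K-I)z(\tau^-)+I^\kappa f(\cdot,z,y)(t).$$
Apart from the value assigned at the jump times, this is the definition of a solution in \cite{WCHO}, which goes back to \cite{FZW}. Its relation to the Caputo differential equation is criticized in \cite{We}. We work only with the integral equation.

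The first lemma is essentially Lemma 3.1 of \cite{WCHO}. We give the argument because $N$ need not be surjective.

\begin{lemma}\label{red}
Under (H), the inclusion $A(t,y)+N^*\partial J(t,Ny)\ni g(t,z)$ has a unique solution $y=\cY(t,z)$. The map $\cY$ is continuous, and it is $m_g/\mu$-Lipschitz in $z$.
\end{lemma}
\pf The operator on the left is bounded, pseudomonotone and strongly monotone with constant $\mu$. Hence it is coercive and onto \cite[Chapter 3]{MOS}, and its inverse is $1/\mu$-Lipschitz.

Let $t_n\to t$ and $y_n=\cY(t_n,z)$, with corresponding $\zeta_n\in\partial J(t_n,Ny_n)$. Both sequences are bounded, so along a subsequence $y_n\rightharpoonup y$ and $\zeta_n\rightharpoonup\zeta$. By (HN), $A(t_n,y_n)\to g(t,z)-N^*\zeta$ strongly. Strong monotonicity gives $y_n\to y$, and Minty's argument gives $A(t,y)=g(t,z)-N^*\zeta$. By (HJ), the functions $J(t_n,\cdot)$ are equi-Lipschitz on bounded sets and
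$$J(t_n,w)\ge J(t_n,Ny_n)+\langle\zeta_n,w-Ny_n\rangle-\tfrac12c_J\|w-Ny_n\|^2,\quad\forall w\in Y.$$
In the limit we get $\zeta\in\partial J(t,Ny)$. Thus $y=\cY(t,z)$. \epf

Consequently, Problem \ref{p1} is equivalent to
$$z=\cR_S\big(z_0+I^\kappa F(\cdot,z)\big),\qquad F(t,z):=f(t,z,\cY(t,z)).$$
The map $F$ is continuous, is bounded by $\phi$, and is Lipschitz in $z$ with constant $L=M_1(1+m_g/\mu)$.

Put $\sigma_S(t)=\max(S\cap[0,t])$ and $d(S,S')=\|\sigma_S-\sigma_{S'}\|_\infty$. Let $S_n$ consist of the least point of $S$ in each interval $[jT/n,(j+1)T/n]$ that meets $S$. Then $S_n$ has at most $n$ points and $d(S,S_n)\le T/n$. The next lemma follows the classical method of \cite{Ta,KL}.

\begin{lemma}\label{sk}
Let $K$ be of class $C^{1,\alpha}$, and choose $\omega_0>0$ with $L_K(7\omega_0)^\alpha\le1$.
\begin{itemize}
\item[(a)] Let $p_0\in K$, $p_j=P_K(p_{j-1}+x_j-x_{j-1})$ and $\lambda_j=\operatorname{dist}(p_{j-1}+x_j-x_{j-1},K)$. If $\{x_i,\dots,x_j\}$ has diameter at most $\omega\le\omega_0$, then $\sum_{i<l\le j}\lambda_l\le2\omega$ and $|p_j-p_i|\le3\omega$.
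\item[(b)] If $x(0)\in K$ and $[x]_\beta\le M$ with $0<\beta\le1$, then $\cR_Sx=x-k$ exists and is unique, and $\ell(Q)\le C$. If $\cR_{S'}x'=x'-k'$ for another such input, then
\begin{equation}\label{tan}
\|k-k'\|_\infty^2\le C\big(\|x-x'\|_\infty+d(S,S')^\beta\big).
\end{equation}
The constant $C$ depends only on $K,T,\beta,M$.
\end{itemize}
\end{lemma}
\pf (a) We use induction on $j$. The second bound follows from the first, and the first is inherited if $\lambda_j=0$. Let $\lambda_j>0$. Since $|p_j-p_{j-1}|\le\omega$, we have $|p_j-p_l|\le7\omega$ for $i\le l\le j$. Hence $(\nu(p_j),\nu(p_l))\ge1/2$ whenever $\lambda_l>0$. By convexity,
$$0\le(\nu(p_j),p_j-p_i)\le\omega-\tfrac12\sum_{i<l\le j}\lambda_l .$$

(b) The function $x\circ\sigma_S-k$ takes values in $K$ and equals $\cR_Sx$ on $S$. The same holds for the primed objects, so the definition of the normal cone gives
\begin{equation}\label{tan0}
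|k(t)-k'(t)|^2\le2\int_{(0,t]}(k-k',dk-dk')\le2\big(\ell(Q)+\ell'(Q)\big)\|x\circ\sigma_S-x'\circ\sigma_{S'}\|_\infty .
\end{equation}
This proves uniqueness, and it proves \eqref{tan} once $\ell(Q)$ is bounded.

For finite $S$ the recursion in (a) defines $\cR_Sx$. Cut $Q$ into a bounded number of intervals on which $x$ oscillates by at most $\omega_0$. In each of them, the first impulse has size at most $MT^\beta$ and the others have total size at most $2\omega_0$. Thus $\ell(Q)\le C$.

For general $S$, let $x-k_n=\cR_{S_n}x$. By \eqref{tan0}, $k_n$ converges uniformly to a right-continuous function $k=k\circ\sigma_S$ of variation at most $C$. Write $dk=n\,d\ell$ with $\ell=|dk|$, and put $z=x-k$. For $t\in S$ we have $z(t)=\lim[x(\sigma_{S_n}(t))-k_n(t)]\in K$. Since $z$ is a uniform limit of step functions,
$$\int_{(s,t]}(z-p,dk)=\lim_n\int_{(s,t]}(x-k_n-p,dk_n)\ge0,\quad\forall p\in K,\ s<t.$$
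Letting $p$ run through a countable dense subset of $K$, we get $n\in\cN_K(z)$ $\ell$-a.e. \epf

The following is a form of the argument of Young \cite{Yo} and Davie \cite{Da}. For $\gamma\ge1$ put $\Lambda_m=1$ if $\gamma>1$, and $\Lambda_m=1+\log m$ if $\gamma=1$.

\begin{lemma}\label{sew}
Let $t_0<t_1<\cdots$ be at most $m$ points in an interval of length $h$. Suppose that $R_{ii}=R_{i,i+1}=0$ and $R_{ij}\le R_{il}+R_{lj}+B(t_j-t_i)^\gamma$ for $i<l<j$, where $B\ge0$. Then $R_{ij}\le C_\gamma Bh^\gamma\Lambda_m$.
\end{lemma}
\pf If $l$ is the last index with $t_l\le(t_i+t_j)/2$, then $R_{ij}\le R_{il}+R_{l+1,j}+2B(t_j-t_i)^\gamma$. Iterate this inequality. The $n$-th generation contains at most $\min\{2^n,m\}$ nondegenerate intervals, each of length at most $2^{-n}h$. Hence $R_{ij}\le2Bh^\gamma\sum_{n\ge0}\min\{2^n,m\}2^{-n\gamma}$. \epf

Finally, we estimate the fractional derivative of an oscillating function.

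\begin{lemma}\label{chirp}
Let $T_0\le1$, $b\ge1$ and $a>\kappa b$. Let $x:[0,T_0]\to Z_1$ be locally Lipschitz on $(0,T_0]$, with $|x(t)|\le Ct^a$ and $|\dot x(t)|\le Ct^{a-b}$. Then $x=I^\kappa u$, where $u$ is continuous and $u(t)=O(t^{a-\kappa b})$.
\end{lemma}
\pf For $s<t$ we have $|x(t)-x(s)|\le C't^a\min\{1,(t-s)t^{-b}\}$. In particular, $x$ is H\"older continuous of order $\min\{1,a/b\}>\kappa$. By the Hardy--Littlewood theorem \cite[\S13]{SKM}, such a function with $x(0)=0$ equals $I^\kappa u$, where $u$ is the continuous function
$$u(t)=\frac1{\Gamma(1-\kappa)}\Big(\frac{x(t)}{t^\kappa}+\kappa\int_0^t\frac{x(t)-x(s)}{(t-s)^{1+\kappa}}\,ds\Big).$$
Inserting the bound on the increments gives the estimate. \epf

\section{Existence and uniqueness}

In this section and the next we assume the following.
\begin{itemize}
\item[(HK)] $K$ is of class $C^{1,\alpha}$, where $\alpha=1$ or $\dim Z_1=2$, and $\gamma:=\kappa(1+\alpha)\ge1$.
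\end{itemize}
Constants never depend on $S$. We first prove a Lipschitz estimate for $\cR_S$ by differentiating along a segment of inputs. The description of such a derivative by products of tangential projections is familiar from reflected Brownian motion; see Burdzy \cite{Bu}.

\begin{lemma}\label{key}
Assume (HK), and let $M,\varepsilon>0$. There is $c>0$ with the following property. If $S$ has at most $m$ points, $z^i=\cR_Sx^i$ and $[x^i]_\kappa\le M$ for $i=1,2$, and $0<t-s\le c/\Lambda_m$, then
$$|z^1(t)-z^2(t)|\le2|z^1(s)-z^2(s)|+\varepsilon[x^1-x^2]_{\kappa,[s,t]}.$$
\end{lemma}
\pf Put $v=x^1-x^2$, $E=[v]_{\kappa,[s,t]}$ and $h=t-s$. For $\vartheta\in[0,1]$, let $w_\vartheta$ start at time $s$ from $z^2(s)+\vartheta(z^1(s)-z^2(s))$, follow the increments of $x^2+\vartheta v$, and be projected onto $K$ at the times of $S\cap(s,t]$. Then $w_0=z^2$ and $w_1=z^1$.

The values of $w_\vartheta$ and its jumps are Lipschitz in $\vartheta$. For almost every $\vartheta$, therefore, $\eta=\partial_\vartheta w_\vartheta$ exists, the sizes of the jumps are differentiable, and $\eta$ does not jump at times where $w_\vartheta$ does not. Fix such a $\vartheta$. It suffices to prove $|\eta(t)|\le2|\eta(s)|+\varepsilon E$ and integrate in $\vartheta$.

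If $w_\vartheta$ has no jump, this is clear for small $c$. Otherwise, let $t_0<t_1<\cdots$ be its jump times and $\lambda_j>0$ the jump sizes. Write
$$\nu_j=\nu(w_\vartheta(t_j)),\quad\eta_j=\eta(t_j),\quad v_{ij}=v(t_j)-v(t_i),\quad\bar\eta=\max_j|\eta_j|.$$
We have $|\eta_0|\le|\eta(s)|+Eh^\kappa$ and $|\eta(t)|\le\bar\eta+Eh^\kappa$. Also $(\eta_j,\nu_j)=0$, because $\vartheta'\mapsto(w_{\vartheta'}(t_j),\nu_j)$ is maximal at $\vartheta$. For small $c$, Lemma \ref{sk}(a) gives
\begin{equation}\label{ap}
\sum_{i<l\le j}\lambda_l\le C(t_j-t_i)^\kappa,\qquad|\nu_j-\nu_i|\le C(t_j-t_i)^{\alpha\kappa}.
\end{equation}
We claim that
\begin{equation}\label{claim}
\bar\eta\le|\eta_0|+C(E+\bar\eta)(h^\kappa+h^\gamma\Lambda_m).
\end{equation}
Since $h^\kappa+h^\gamma\Lambda_m\le2c^\kappa$ for $c\le1$, this proves the lemma when $c$ is small.

\emph{The case $\alpha=1$.} Let $\Pi_j$ be the orthogonal projection onto the hyperplane orthogonal to $\nu_j$. Differentiate $w_\vartheta(t_j)=w_\vartheta(t_j^-)-\lambda_j\nu_j$ in $\vartheta$ and apply $\Pi_j$. This gives
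$$\eta_j=\Pi_j(\eta_{j-1}+\tilde v_{j-1,j}),\qquad\tilde v_{ij}:=v_{ij}-\sum_{i<l\le j}\lambda_l\,\partial_\vartheta\nu_l .$$
As $|\partial_\vartheta\nu_l|\le L_K\bar\eta$, we have $|\tilde v_{ij}|\le C(E+\bar\eta)(t_j-t_i)^\kappa$. Put $r_{ij}=\eta_j-\Pi_j(\eta_i+\tilde v_{ij})$. Then $r_{j-1,j}=0$ and
$$r_{ij}=r_{lj}+\Pi_jr_{il}-(\nu_l,\eta_i+\tilde v_{il})\,\Pi_j\nu_l,\qquad i<l<j.$$
Here $|\Pi_j\nu_l|\le|\nu_j-\nu_l|$ and $|(\nu_l,\eta_i)|\le|\nu_l-\nu_i|\,\bar\eta$. Thus Lemma \ref{sew} applies to $|r_{ij}|$ with $B=C(E+\bar\eta)$. Its bound on $r_{0j}$ gives \eqref{claim}.

\emph{The planar case.} Let $\nu_j^\perp$ be $\nu_j$ rotated by a right angle, and write $\eta_j=q_j\nu_j^\perp$. Since $P_K$ is firmly nonexpansive, $|\eta_j|^2\le(\eta_j,\eta_{j-1}+v_{j-1,j})$. Hence there are $\epsilon_j\in[0,1]$ such that
$$q_j=\epsilon_j(c_jq_{j-1}+d_j),\qquad c_j=(\nu_j,\nu_{j-1}),\quad d_j=(\nu_j^\perp,v_{j-1,j}),$$
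and $c_j\in[0,1]$ by \eqref{ap}. Solving the recursion expresses $q_j$ as a combination of $q_0,d_1,\dots,d_j$ whose coefficients form a nondecreasing sequence in $[0,1]$. Abel summation yields
$$|q_j|\le|q_0|+\max_i\Big|\sum_{i<l\le j}d_l\Big|.$$
The numbers $r_{ij}=\sum_{i<l\le j}d_l-(\nu_j^\perp,v_{ij})$ satisfy $r_{j-1,j}=0$ and $r_{ij}=r_{il}+r_{lj}+(\nu_l^\perp-\nu_j^\perp,v_{il})$. Lemma \ref{sew} with $B=CE$ now gives \eqref{claim}. \epf

\begin{lemma}\label{stab}
Assume (HK), and let $M,L>0$. There are $C>0$ and $\theta\in(0,1]$, with $\theta=1$ if $\gamma>1$, such that the following holds for every $S$ and every $\delta\ge0$. If
$$z^i=\cR_S(z_0+I^\kappa u^i),\qquad|u^i|\le M,\qquad|u^1-u^2|\le L|z^1-z^2|+\delta,$$
then $\|z^1-z^2\|_\infty\le C\delta^\theta$.
\end{lemma}
\pf By Lemma \ref{sk}, $\|z^1-z^2\|_\infty\le C$, so we may assume $\delta\le1$. Let $x^i=z_0+I^\kappa u^i$ and $z_n^i=\cR_{S_n}x^i$. By \eqref{tan}, $\|z_n^i-z^i\|_\infty\le Cn^{-\kappa/2}$. Set
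$$D(t)=\delta+\sup_{[0,t]}|z^1-z^2|,\qquad D_n(t)=\delta+n^{-\kappa/2}+\sup_{[0,t]}|z_n^1-z_n^2|.$$
Then $D\le CD_n$ and $D_n\le C(D+n^{-\kappa/2})$, while \eqref{hold} gives $[x^1-x^2]_{\kappa,[0,t]}\le C_1D_n(t)$. Lemma \ref{key} with $\varepsilon=1/(2C_1)$ shows that $D_n(t)\le2D_n(s)+D_n(t)/2$ whenever $0\le t-s\le c/\Lambda_n$. Iterating, we find
$$D(t)\le C\,4^{(t-s)\Lambda_n/c}\big(D(s)+n^{-\kappa/2}\big)\qquad\text{for all }s\le t\text{ and all }n.$$
If $\gamma>1$, take $s=0$ and let $n\to\infty$.

If $\gamma=1$ and $t-s\le T_1:=c\kappa/(4\log4)$, the exponential factor is at most $Cn^{\kappa/4}$. Take $n=\lceil D(s)^{-2/\kappa}\rceil$, or let $n\to\infty$ if $D(s)=0$. Since $D$ is bounded, we obtain $D(t)\le CD(s)^{1/2}$. The assertion follows with $\theta=2^{-\lceil T/T_1\rceil}$. \epf

\begin{theorem}\label{pos}
Under (H) and (HK), Problem \ref{p1} has a unique solution for every closed set $S\ni0$.
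\end{theorem}
\pf For any solution, (Hf) and \eqref{hold} bound the H\"older seminorm of order $\kappa-\kappa_0$ of $I^\kappa F(\cdot,z)$. Lemma \ref{sk} then bounds $z$, and hence $|F(\cdot,z)|\le M$ with $M$ independent of $S$. Uniqueness follows from Lemma \ref{stab} with $\delta=0$.

For finite $S$, a solution is obtained by solving a Volterra equation with a Lipschitz nonlinearity between consecutive impulses. For general $S$, let $z_n$ be the solution for $S_n$, and put
$$u_n=F(\cdot,z_n),\qquad x_n=z_0+I^\kappa u_n,\qquad\bar z_n=\cR_Sx_n.$$
By \eqref{tan}, $\|\bar z_n-z_n\|_\infty\le Cn^{-\kappa/2}$. Hence $|u_n-u_l|\le L|\bar z_n-\bar z_l|+Cn^{-\kappa/2}$ for $l\ge n$. By Lemma \ref{stab}, $\bar z_n$ and $z_n$ converge uniformly to some $z$. Then $x_n\to z_0+I^\kappa F(\cdot,z)$ uniformly, and \eqref{tan} shows that $z$ is a solution. \epf

\section{A convergence result}

We now perturb both $J$ and $S$. Let $J_\delta$ satisfy (HJ) and (HO), and assume the following.
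\begin{itemize}
\item[(HJ$^*$)] For all $(t,y)$, every element of $N^*\partial J_\delta(t,Ny)$ is within distance $V(\delta)\le1$ of the set $N^*\partial J(t,Ny)$, and $V(\delta)\to0$ as $\delta\to0$.
\end{itemize}
The condition of this name in \cite{WCHO} bounds the distance between every pair of elements of the two sets. It implies ours for small $\delta$.

\begin{theorem}\label{conv}
Assume (H), (HK) and (HJ$^*$). Let $(z,y)$ and $(z_\delta,y_\delta)$ solve Problem \ref{p1} for $(J,S)$ and $(J_\delta,S_\delta)$, respectively. Then
$$\|z_\delta-z\|_\infty+\|y_\delta-y\|_\infty\le C\big(V(\delta)+d(S_\delta,S)^{\kappa/2}\big)^\theta .$$
Here $C$ and $\theta\in(0,1]$ do not depend on $\delta$, $S$ or $S_\delta$, and $\theta=1$ if $\kappa(1+\alpha)>1$.
\end{theorem}
\pf Strong monotonicity of the unperturbed operator gives
\begin{equation}\label{yy}
\mu\|y_\delta(t)-y(t)\|\le V(\delta)+m_g|z_\delta(t)-z(t)|.
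\end{equation}
As in Theorem \ref{pos}, $z_\delta$ is uniformly bounded. By \eqref{yy}, so are $y_\delta$ and $u_\delta=f(\cdot,z_\delta,y_\delta)$. Put $\bar z=\cR_S(z_0+I^\kappa u_\delta)$. Then $\|\bar z-z_\delta\|_\infty\le Cd(S_\delta,S)^{\kappa/2}$ by \eqref{tan}, so
$$|u_\delta-F(\cdot,z)|\le L|\bar z-z|+C\big(V(\delta)+d(S_\delta,S)^{\kappa/2}\big).$$
Lemma \ref{stab} and \eqref{yy} complete the proof. \epf

In particular, under (H) and (HK), the solutions with impulses at the points of a partition of $Q$ converge to the solution for $S=Q$ as the mesh tends to zero.

\section{Nonuniqueness}

We first construct two trajectories, and then choose data for which both are solutions.

\begin{definition}
A \emph{splitting pair} for $(K,\kappa)$ consists of continuous functions $z^i,k^i$, $i=1,2$, on an interval $[0,T_0]$, with $z^i(0)=z_0$ and $k^i(0)=0$, that have the following properties.
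\begin{itemize}
\item[(S1)] $z^i$ takes values in $K$ and $\dot k^i$ is integrable. There is a sequence decreasing from $T_0$ to $0$ such that, on each closed interval between consecutive terms, $z^i$ and $k^i$ are $C^1$ and $\dot k^i\in\cN_K(z^i)$.
\item[(S2)] $x^i:=z^i+k^i=z_0+I^\kappa u^i$ with $u^i$ continuous.
\item[(S3)] For some $c,P>0$, one has $|z^1(t)-z^2(t)|\ge ct^P$, and $|u^1(t)-u^2(t)|=o(t^P)$ as $t\to0$.
\end{itemize}
\end{definition}

Throughout this section, $e=z^1-z^2$ and $v=x^1-x^2=e+k^1-k^2$. Property (S3) says that the fractional derivative of $v$ is negligible in comparison with $e$.

\subsection{From splitting pairs to counterexamples}

\begin{lemma}\label{real}
Let $K$ be of class $C^{1,\alpha}$, and suppose that $(K,\kappa)$ has a splitting pair. Then each of the following holds for suitable data satisfying (H) and \eqref{extra}, with $Z_2=Y=\R$, $A=N=I$, and $J(t,\cdot)$ convex and $C^1$.
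\begin{itemize}
\item[(a)] Problem \ref{p1} with $S=Q$ has two different solutions.
\item[(b)] Problem \ref{p1} has two different solutions for a set $S$ consisting of $0$ and a sequence decreasing to $0$.
\item[(c)] There are finite sets $S_\delta$ and convex $C^1$ perturbations $J_\delta$, with $\sup|\partial J_\delta-\partial J|\to0$ as $\delta\to0$, such that the solutions $z$ for $(J,S_\delta)$ and $z_\delta$ for $(J_\delta,S_\delta)$ satisfy $\inf_\delta|z_\delta(T)-z(T)|>0$.
\end{itemize}
\end{lemma}
\pf The substitution $t\mapsto\varepsilon t$ turns a splitting pair into another one and multiplies the functions $u^i$ by $\varepsilon^\kappa$. We may therefore assume that $T_0=T$ and that $|u^1-u^2|\le\omega^2|e|$. Here $\omega$ is continuous, $\omega(0)=0$, $\omega>0$ on $(0,T]$, and $\max\omega$ is as small as we wish.

(a) Put $a=\omega|e|/4$ and define
\begin{align*}
g(t,z)&=\omega(t)\Big(\frac{e(t)}{|e(t)|},\,z-\frac{z^1(t)+z^2(t)}2\Big),\qquad J(t,y)=\tfrac12\operatorname{dist}\big(y,[-a(t),a(t)]\big)^2,\\
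f(t,z,y)&=\frac{u^1(t)+u^2(t)}2+\frac{u^1(t)-u^2(t)}{2a(t)}\,\operatorname{sat}\big(2y-g(t,z)\big).
\end{align*}
Here $\operatorname{sat}$ is the projection onto $[-\max a,\max a]$. At $t=0$, both $g$ and the coefficient of $\operatorname{sat}$ are set to zero. That coefficient has norm at most $2\omega$. Hence the data are continuous, $f$ is bounded, and $M_1,m_g=O(\max\omega)$. So (H) and \eqref{extra} hold, with $m_A=1$ and $c_J=1/2$.

The inclusion \eqref{eqy} implies that $2y-g$ is the projection of $g$ onto $[-a,a]$. Since $g(t,z^1)=2a$ and $g(t,z^2)=-2a$, we obtain
\begin{equation}\label{flat}
F(t,z)=u^i(t)\qquad\text{whenever}\quad|z-z^i(t)|\le|e(t)|/4.
\end{equation}
By (S1), $z^i=\cR_Qx^i$. Thus $z^1$ and $z^2$ are both solutions.

(b) Refine the sequence in (S1) to $T=\tau_0>\tau_1>\cdots\to0$, and let $S=\{0\}\cup\{\tau_l:l\ge1\}$. Let $\hat k^i$ be continuous, vanish at $0$, and have the constant derivative $\dot k^i(\tau_l^-)$ on $(\tau_{l+1},\tau_l)$. Given $\varepsilon>0$, a fine enough refinement satisfies
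$$\Big|\frac d{dt}(\hat k^i-k^i)\Big|\le\varepsilon t^P,\qquad|\hat k^i-\hat k^i\circ\sigma_S|\le|e|/8.$$
Put $\hat x^i=z^i+\hat k^i$ and $\hat z^i=\hat x^i-\hat k^i\circ\sigma_S$. For $l\ge1$ we have $\hat z^i(\tau_l)=z^i(\tau_l)\in K$, and the jump of $\hat k^i\circ\sigma_S$ at $\tau_l$ is normal to $K$ at this point. Therefore $\hat z^i=\cR_S\hat x^i$. Moreover, $\hat x^i=z_0+I^\kappa\hat u^i$, where
$$\hat u^i=u^i+I^{1-\kappa}\frac d{dt}(\hat k^i-k^i)$$
is continuous and $\hat u^i-u^i=O(\varepsilon t^{P+1-\kappa})$. For small $\varepsilon$ we may thus repeat the construction in (a) with $\hat u^i$ in place of $u^i$. Since $|\hat z^i-z^i|\le|e|/8$, property \eqref{flat} shows that $\hat z^1$ and $\hat z^2$ are different solutions.

(c) Keep the data of (b). Let $\chi_\delta:Q\to[0,1]$ be continuous, equal to $1$ for $t\le\delta$ and to $0$ for $t\ge2\delta$. Define $J_\delta^1$ and $J_\delta^2$ like $J$, but with the intervals $[-a+2a\chi_\delta,a]$ and $[-a,a-2a\chi_\delta]$. Then $|\partial J_\delta^i-\partial J|\le2\max_{[0,2\delta]}a\to0$. For $J_\delta^i$, the reduced right-hand side equals $\hat u^i(t)$ for every $z$ when $t\le\delta$. It also equals $\hat u^i(t)$ whenever $|z-z^i(t)|\le|e(t)|/4$.

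Let $S_\delta=\{0\}\cup(S\cap[\delta',T])$. By \eqref{tan}, we can choose $\delta'>0$ so small that
$$\|\cR_{S_\delta}\hat x^i-\hat z^i\|_\infty\le\tfrac18\min_{[\delta,T]}|e|,\qquad i=1,2.$$
Then $\cR_{S_\delta}\hat x^i$ is the solution for $(J_\delta^i,S_\delta)$, which is unique because $S_\delta$ is finite. At time $T$ these two solutions are at least $|e(T)|/2$ apart. One of them is therefore at least $|e(T)|/4$ away from the solution for $(J,S_\delta)$. Take the corresponding $J_\delta^i$ as $J_\delta$. \epf

\subsection{Three constructions}

In the first construction, the two trajectories are pushed back alternately at two nearby boundary points. The normal parts of the two reactions almost cancel, while their tangential parts accumulate.

\begin{lemma}\label{exA}
Let $\dim Z_1\ge2$, let $K$ be bounded and of class $C^{1,1}$, and let $\kappa<1/2$. Then $(K,\kappa)$ has a splitting pair.
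\end{lemma}
\pf We first note that
\begin{equation}\label{ball}
p\in\partial K,\quad(w,\nu(p))\ge L_K|w|^2\quad\Longrightarrow\quad p-w\in K.
\end{equation}
Otherwise $p'=P_K(p-w)$ would satisfy $|p'-p|\le|w|$ and
$$0<(\nu(p'),p-w-p')\le-(\nu(p'),w)\le-(\nu(p),w)+L_K|w|^2\le0.$$

A plane through an interior point of $K$ meets $\partial K$ in a closed rectifiable curve. The normal is not constant along this curve, because the interior point lies between two of its points. Being Lipschitz, the normal has a nonzero derivative at some point $z_0$ of the curve. Hence there is a Lipschitz arc $p(s)\in\partial K$ with
$$p(0)=z_0,\qquad\nu(p(s))=\nu_0+s\xi+o(s),\qquad|\xi|=1.$$
For large $j$ put $p_j=p(j^{-1/2})$, $\nu_j=\nu(p_j)$, $\lambda_j=j^{-3/2}$ and $d_j=\sum_{l\ge j}\lambda_l(\nu_l-\nu_0)$. Using $(\nu_l-\nu_0,\nu_0)=-|\nu_l-\nu_0|^2/2$, we find
\begin{equation}\label{dj}
d_j=\frac{\xi+o(1)}j,\qquad(d_j,\nu_0)=\Big(-\frac13+o(1)\Big)\lambda_j,\qquad(d_j,\nu_j)=\Big(\frac23+o(1)\Big)\lambda_j .
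\end{equation}
The same formulas hold with $d_{j+1}$ on the left.

Choose $q>0$ with $\kappa(1+q)<1/2$, and let $t_j=j^{-q}$. Divide $[t_{j+1},t_j]$ into four equal parts, and number their left endpoints $0,1,2,3$. Let $z^i$ and $k^i$ be continuous and affine on each part, with the following values.
$$
\begin{array}{c|c|c|c|c}
\text{node}&z^1&z^2&k^1-k^2&v\\ \hline
0&z_0&z_0-d_{j+1}-3\lambda_j\nu_0&-d_{j+1}&3\lambda_j\nu_0\\
1&z_0&z_0-d_{j+1}-2\lambda_j\nu_0&-d_{j+1}+\lambda_j\nu_0&3\lambda_j\nu_0\\
2&p_j+d_{j+1}-4\lambda_j\nu_0&p_j&-d_{j+1}+\lambda_j\nu_0&-3\lambda_j\nu_0\\
3&p_j+d_j-3\lambda_j\nu_0&p_j&-d_j&-3\lambda_j\nu_0
\end{array}
$$
The function $k^1$ increases by $\lambda_j\nu_0$ between nodes $0$ and $1$, the function $k^2$ increases by $\lambda_j\nu_j$ between nodes $2$ and $3$, and both are constant otherwise. They are well defined because $\sum\lambda_j<\infty$, and they produce the last two columns.

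Since $|d_j|^2=o(\lambda_j)$, relations \eqref{ball} and \eqref{dj} show that all the listed values of $z^i$ lie in $K$ for large $j$. By convexity, (S1) holds.

On $[t_{j+1},t_j]$ we have $x^i-z_0=O(j^{-1/2})$ and $v=O(j^{-3/2})$, and each part has length comparable to $j^{-1-q}$. Apply Lemma \ref{chirp} with $b=(1+q)/q$. Taking $a=1/(2q)$ for $x^i-z_0$ gives (S2). Taking $a=3/(2q)$ for $v$ gives
$$u^1-u^2=O\big(j^{-3/2+\kappa(1+q)}\big)=o(1/j).$$
Finally, $e=(\xi+o(1))/j$. Thus (S3) holds with $P=1/q$. \epf

In the second construction, both trajectories slide back and forth along the boundary.

\begin{lemma}\label{exB}
Let $0<\alpha\le1$, $\Phi(r)=|r|^{1+\alpha}/(1+\alpha)$ and $K=\{(r,w)\in\R^2:w\ge\Phi(r)\}$. Then $K$ is of class $C^{1,\alpha}$. If $\kappa(1+\alpha)<1$, then $(K,\kappa)$ has a splitting pair.
\end{lemma}
\pf The vector $(\Phi'(r),-1)$ is an outer normal, and $\Phi'$ is $\alpha$-H\"older continuous. This proves the first assertion.

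Choose $b>1$ so large that $\beta:=\kappa b+1$ satisfies
\begin{equation}\label{bb}
\alpha\beta\ge1,\qquad(1-\kappa)b>1+\alpha\beta.
\end{equation}
This is possible because $\kappa(1+\alpha)<1$. Let $P=b+\beta$, and for small $t>0$ put
$$\psi=t^{1-b},\quad s=t^{\alpha\beta}(2+\cos\psi),\quad r=s^{1/\alpha},\quad\rho=t^P,\quad\Delta=\frac{\rho}{\sqrt{1+s^2}},\quad W=\frac{(1,s)}{\sqrt{1+s^2}}.$$
Thus $\Phi'(r)=s$, and $r$ is comparable to $t^\beta$. Define
\begin{align*}
&z^1=(r+\Delta,\Phi(r+\Delta)),\qquad z^2=(r,\Phi(r)),\\
&\dot k^1=\lambda^+\big(\Phi'(r+\Delta),-1\big),\qquad\dot k^2=\lambda^-(s,-1),\qquad\lambda=\frac{\rho\dot s}{(1+s^2)^{3/2}}-2\dot\rho\,t^{-\alpha\beta}\cos\psi,
\end{align*}
where $\lambda^\pm$ are the positive and negative parts of $\lambda$. We have $\lambda=O(t^{P-b})$ and $\dot\Delta=O(t^{P-b})$, so (S1) holds with $z_0=0$. Also $x^i=O(t^\beta)$ and $\dot x^i=O(t^{\beta-b})$, so Lemma \ref{chirp} gives (S2).

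Taylor's formula gives
$$e=\rho W+\Big(0,\ \Delta^2\int_0^1(1-\vartheta)\Phi''(r+\vartheta\Delta)\,d\vartheta\Big).$$
Since $\Phi''(r)=O(r^{-1})$ and $\Phi'''(r)=O(r^{-2})$, the last term has derivative $O(t^{2P-b-\beta})=O(t^P)$. Likewise $\dot k^1-\dot k^2=\lambda(s,-1)+O(t^P)$. Now $\dot W=-\dot s(1+s^2)^{-3/2}(s,-1)$ and $W=(1,0)+O(t)$. Therefore
\begin{align*}
\dot v&=\dot\rho W-2\dot\rho\,t^{-\alpha\beta}\cos\psi\,(s,-1)+O(t^P)\\
&=\dot\rho\,\big(-4\cos\psi-\cos2\psi,\ 2t^{-\alpha\beta}\cos\psi\big)+O(t^P).
\end{align*}
The leading term is $O(t^{P-1-\alpha\beta})$. Integration by parts shows that its integral over $[0,t]$ is $O(t^{P-1-\alpha\beta+b})$. Apply Lemma \ref{chirp} to this integral, and apply it with exponents $(P+1,1)$ to the integral of the remainder. By \eqref{bb},
$$u^1-u^2=O\big(t^{P-1-\alpha\beta+(1-\kappa)b}\big)+O\big(t^{P+1-\kappa}\big)=o(t^P).$$
Since $|e|\ge\Delta\ge ct^P$, property (S3) follows. \epf

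In three dimensions, a set of class $C^{1,\alpha}$ with $\alpha<1$ can carry narrow circular ridges. Two trajectories on opposite sides of a ridge receive different reactions, which can turn $e$ through full revolutions.

\begin{lemma}\label{exC}
For each $0<\alpha<1$ there is a closed convex set $K\subset\R^3$ of class $C^{1,\alpha}$ such that $(K,\kappa)$ has a splitting pair for every $\kappa\in(0,1)$.
\end{lemma}
\pf Choose $q\ge1$ with $q/(q+2)\ge\alpha$. Define a continuous nondecreasing function $\Psi$ on $[0,\infty)$ as follows. For each $R=2^{-l}$ with $l\ge2$, let
$$\Psi(R)=(R/2)^q,\qquad\Psi=R^q\ \text{ on }[R+R^{q+2},2R],$$
and let $\Psi$ be affine on the ridge $[R,R+R^{q+2}]$. Let $\Psi(0)=0$, and let $\Psi$ be constant on $[1/2,\infty)$.

On a ridge, the increment of $\Psi$ over a distance $h$ is at most $\min\{R^q,R^{-2}h\}\le h^{q/(q+2)}$. If an interval meets two ridges, and $R$ belongs to the outermost ridge that it meets, then its length is at least $R/4$ and the increment is at most $R^q$. Hence $\Psi$ is $\alpha$-H\"older continuous. As $\Psi$ is bounded and $\Psi(r)\le r$, the map $G(\zeta)=\Psi(|\zeta|)\zeta/|\zeta|$ is $\alpha$-H\"older continuous on $\mathbb C$. With $\Phi(r)=\int_0^r\Psi$, the set
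$$K=\{(\zeta,w)\in\mathbb C\times\R:w\ge\Phi(|\zeta|)\}$$
is therefore convex and of class $C^{1,\alpha}$, with outer normal direction $(G(\zeta),-1)$.

Given $\kappa$, choose an integer $b$ with $(1-\kappa)b>1$. For large $n$ put
$$t_n=2^{-n},\qquad R_n=t_n^b,\qquad\rho_n=R_n^{q+1}=t_n^P,\qquad P=b(q+1).$$
On the first half of $[t_{n+1},t_n]$, let $\rho$ increase affinely from $\rho_{n+1}$ to $\rho_n$. Let $\psi$ increase affinely from $0$ to $2\pi\cdot2^{n(b-1)}$, so that $\dot\psi=8\pi/R_n$. For $j=1,2$ set
\begin{align*}
&\zeta^1=(R_n+R_n^{q+2}+\mathrm i\rho)\mathrm e^{\mathrm i\psi},\qquad\zeta^2=R_n\mathrm e^{\mathrm i\psi},\qquad z^j=(\zeta^j,\Phi(|\zeta^j|)),\\
&\dot k^j=\lambda\,(G(\zeta^j),-1),\qquad\lambda=\frac{\rho\dot\psi}{(1-2^{-q})R_n^q}=O(1).
\end{align*}
On the second half, keep $k^j$ constant and move $z^j$ affinely to its initial position for the next interval $[t_n,t_{n-1}]$. These segments lie in $K$ by convexity. The functions $z^j$ and $k^j$ are Lipschitz, so (S1) and (S2) hold with $z_0=0$. Moreover, $|e|\ge\rho_{n+1}\ge ct^P$.

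On the first half, $|\zeta^1|\in[R_n+R_n^{q+2},2R_n]$. Hence $G(\zeta^1)=R_n^q\mathrm e^{\mathrm i\psi}(1+O(R_n^q))$, whereas $G(\zeta^2)=2^{-q}R_n^q\mathrm e^{\mathrm i\psi}$. It follows that
\begin{align*}
\lambda\big(G(\zeta^1)-G(\zeta^2)\big)&=\rho\dot\psi\,\mathrm e^{\mathrm i\psi}+O(R_n^{2q}),\\
\dot\zeta^1-\dot\zeta^2&=\mathrm i\dot\rho\,\mathrm e^{\mathrm i\psi}-\rho\dot\psi\,\mathrm e^{\mathrm i\psi}+O(R_n^{q+1}).
\end{align*}
The vertical components of the two reactions cancel, and that of $\dot e$ is $O(R_n^q\dot\rho)=O(\rho_n)$. Thus $\dot v=(\mathrm i\dot\rho\,\mathrm e^{\mathrm i\psi},0)+O(t^P)$.

At both ends of the second half, $e=(\mathrm i\rho_n,0)+O(R_n\rho_n)$. Hence $\dot v=\dot e=O(t^P)$ there.

Consequently $v=v_1+v_2$ with $\dot v_2=O(t^P)$, where $v_1=\big((\mathrm e^{\mathrm i\psi}-1)\dot\rho/\dot\psi,\,0\big)$ on the first halves and $v_1=0$ on the second halves. The function $v_1$ is continuous, with $v_1=O(t^{P-1+b})$ and $\dot v_1=O(t^{P-1})$. Lemma \ref{chirp} gives
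$$u^1-u^2=O\big(t^{P-1+(1-\kappa)b}\big)+O\big(t^{P+1-\kappa}\big)=o(t^P),$$
which proves (S3). \epf

Combining the four lemmas, we obtain the following result.

\begin{theorem}\label{neg}
Conclusions (a), (b) and (c) of Lemma \ref{real} hold in each of the following cases:
\begin{itemize}
\item[(i)] $\dim Z_1\ge2$, $K$ is bounded and of class $C^{1,1}$, and $\kappa<1/2$;
\item[(ii)] $K$ is the planar set of Lemma \ref{exB} and $\kappa<1/(1+\alpha)$;
\item[(iii)] $K$ is the set of Lemma \ref{exC} and $\kappa<1$.
\end{itemize}
\end{theorem}

Theorem \ref{main} follows from Theorems \ref{pos}, \ref{conv} and \ref{neg}.

\begin{remark}
In case (i) with $S=Q$, only two loads need to depend on time. In Lemma \ref{exA} we have $u^1-u^2=\varpi(t)\nu_0$, with $|\varpi|\le(e,\xi)$ on a short initial interval. Put $c(t)=\frac12[(z^1+z^2,\xi)-\varpi]$. Then $|(z^1,\xi)-c|-|(z^2,\xi)-c|=\varpi$. Hence both trajectories are solutions on that interval for
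$$F(t,z)=b(t)+|(z,\xi)-c(t)|\,\nu_0,$$
with a suitable continuous $b$. This field comes from $A=N=I$, the normal compliance potential $J(y)=\frac12(y^+)^2$, $g=(z,\xi)-c(t)$ and $f=b(t)+(3g-4y)\nu_0$. Truncating $f$ away from the two solutions gives (Hf).
\end{remark}

\begin{remark}
As the assumptions of \cite{WCHO} allow, the data in our counterexamples are only required to be continuous in time. We do not determine the critical orders for smoother data, nor whether one can take $\theta=1$ in Theorem \ref{conv} when $\kappa(1+\alpha)=1$.
\end{remark}

\section{An application}

We return to the contact model of \cite[Section 5]{WCHO}. An elastic body occupies a bounded Lipschitz domain $\Omega\subset\R^n$, $n=2,3$. It is clamped on a part $\Sigma_1$ of the boundary of positive measure, loaded by a traction $\bm f_2$ on a nonempty relatively open part $\Sigma_2$, and in frictional contact on the remaining part $\Sigma_3$. We add a limiter: at each time in $S$, a traction whose $L^2$ norm exceeds $r>0$ is scaled back to norm $r$.

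Let $Z_1=L^2(\Sigma_2;\R^n)$, and let $K$ be its closed ball of radius $r$ about the origin. Let $\mathcal V=\{\bm v\in H^1(\Omega;\R^n):\bm v=\bm0\text{ on }\Sigma_1\}$, with norm $\|\bm\varepsilon(\bm v)\|_{L^2}$, where $\bm\varepsilon$ is the linearized strain. Let $N:\mathcal V\to L^2(\Sigma_3;\R^n)$ be the trace, and put
$$J(\bm w)=\int_{\Sigma_3}\big(j_\nu(w_\nu)+j_\tau(\bm w_\tau)\big)\,da .$$

\begin{problem}\label{p2}
Given $\bm f_2^0\in K$, find $(\bm f_2,\bm u)\in\mathcal IC(Q;Z_1)\times\mathcal IC(Q;\mathcal V)$ such that
$$\bm f_2=\cR_S\big(\bm f_2^0+I^\kappa\mathcal F(\cdot,\bm f_2,\bm u)\big)$$
and, for all $(t,\bm v)\in Q\times\mathcal V$,
$$\int_\Omega\mathbb A\bm\varepsilon(\bm u(t))\cdot\bm\varepsilon(\bm v)\,dx+J^\circ(N\bm u(t);N\bm v)\ge\int_\Omega\bm f_0(t)\cdot\bm v\,dx+\int_{\Sigma_2}\bm f_2(t)\cdot\bm v\,da .$$
\end{problem}

We make the following assumptions on the mechanical data.
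\begin{itemize}
\item[$\bm H(\mathbb A)$:] $\mathbb A$ is a bounded measurable symmetric elasticity tensor with ellipticity constant $m_{\mathbb A}>0$.
\item[$\bm H(j)$:] $j_\nu$ and $j_\tau$ are locally Lipschitz. Their generalized gradients grow at most linearly and satisfy the one-sided bound in (HJ) with constants $\alpha_\nu$ and $\alpha_\tau$.
\item[$\bm H(0)$:] $\bm f_0\in C(Q;L^2(\Omega;\R^n))$ and $m_{\mathbb A}>(\alpha_\nu+\alpha_\tau)\|N\|^2$.
\end{itemize}

\begin{theorem}
Assume $\bm H(\mathbb A)$, $\bm H(j)$ and $\bm H(0)$.
\begin{itemize}
\item[(a)] If $1/2\le\kappa<1$ and $\mathcal F$ satisfies (Hf), then Problem \ref{p2} has a unique solution for every $S$, and the estimate of Theorem \ref{conv} holds for perturbations satisfying its hypotheses.
\item[(b)] If $0<\kappa<1/2$, there are $\bm f_2^0\in K$, a law $\mathcal F$ satisfying (Hf), and a set $S$ consisting of $0$ and a sequence decreasing to $0$, for which Problem \ref{p2} has two solutions. Their tractions differ, and so do their displacements.
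\end{itemize}
\end{theorem}
\pf Take $Z_2=\mathcal V$ and $Y=L^2(\Sigma_3;\R^n)$. The trace $N$ is compact. The standard properties of integral functionals \cite[Chapter 3]{MOS} give (HJ) with $c_J=\alpha_\nu+\alpha_\tau$. Assumptions (HA), (Hg) and (HO) are immediate, and $K$ is bounded and of class $C^{1,1}$. Thus (a) follows from Theorems \ref{pos} and \ref{conv}.

For (b), take $\mathcal F(t,\bm f_2,\bm u)=F(t,\bm f_2)$, where $F$ is the bounded Lipschitz field constructed in Lemma \ref{real}(b) from the splitting pair of Lemma \ref{exA}. This gives two different tractions, and Lemma \ref{red} supplies a displacement for each. Test the inequality with $\pm\bm v$, where $\bm v$ is smooth and vanishes on $\Sigma_1\cup\Sigma_3$. The traces of such functions are dense in $Z_1$, so $\bm u(t)$ determines $\bm f_2(t)$. Hence the displacements differ as well. \epf

\end{document}
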